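# Random Signs or Deletions Square the Girth-Based Reconstruction Guarantee of Binary Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary measurement matrix with uniform column weight $\gamma$ and girth $g=2r+2\ge6$, Liu and Xia guarantee reconstruction by basis pursuit up to sparsity about $\gamma^{\lfloor r/2\rfloor}$. We ask whether this limit comes from the Tanner graph or from putting a one on each of its edges, and show that it comes from the ones. Delete a random half of the ones in every column, or give the ones random signs. For fixed $g$, and under a mild bound on the signal length, basis pursuit then robustly reconstructs all signals of sparsity $\Omega(\gamma^r)$ with high probability. No logarithmic factor is lost. For $g=6,8,12$ this order cannot be improved by any choice of entries or decoder. For girth 4 we obtain a similar guarantee with a logarithmic loss, which is necessary. For LDPC matrices of arbitrary length and girth, we show that suitable deletions or signs reach sparsity $(c\gamma/\log^5(\gamma\rho))^r$, where $\rho$ bounds the row weights.

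## I. Introduction

Let $H$ be a real $m\times n$ matrix, and suppose that a signal $x\in\mathbb R^n$ with at most $k$ nonzero entries is observed through $y=Hx$. Finding a sparsest solution is intractable in general, so compressed sensing relies on *basis pursuit*,

$$\min\|x'\|_1\quad\text{s.t.}\quad\|Hx'-y\|_2\le\varepsilon. \tag{1}$$

Here $\varepsilon$ bounds the measurement noise and equals 0 for exact data.

For binary $H$, the success of (1) can be deduced from the Tanner graph. Dimakis, Smarandache and Vontobel [2] did this through the pseudoweights of LDPC codes. Liu and Xia [1] proved that uniform column weight $\gamma$ and girth $g=2r+2\ge6$ suffice whenever

$$k<\sum_{u=0}^{\lfloor r/2\rfloor}(\gamma-1)^u. \tag{2}$$

They also proved that $k<\gamma/\lambda$ suffices if distinct columns have inner product at most $\lambda$. Lotfi and Vidyasagar [3] added robustness to noise in the same ranges. For $g=6,8$, the range (2) is exact for some matrices (see Example 2).

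There is evidence that altering the entries helps. Khajehnejad, Dimakis, Xu and Hassibi [4] perturbed the ones to generic real numbers. Together with the Moore bound, their result gives sparsity of order $\gamma^{r-1}$, for nonnegative signals only. Simulations show gains from perturbing tomography matrices [5] and from sparsifying dense random matrices [6]. Kane and Nelson [7] put random signs on a fixed pattern with small overlaps to obtain Johnson–Lindenstrauss embeddings. Strong guarantees for sparse matrices are also known under nearly lossless expansion [8], [9], but in general girth supplies such expansion only at the scale of (2).

This paper asks how well a *typical* matrix supported on a given Tanner graph performs. We fix an arbitrary $H$ and either delete half of the ones in each column or change signs. Deletion gives another binary matrix of the same size, with uniform column weight and no smaller girth. It lowers the bound (2), but we show that it raises the true guarantee to order $\gamma^r$ (Theorem 2). For girth 4, the guarantee rises from $\gamma/\lambda$ to order $\gamma^2/(\lambda\log n)$ (Theorem 1). Theorem 3 treats constant weights and unbounded length. For instance, there are $m\times2m$ matrices of girth 8 for which every decoder fails at sparsity $O(m^{1/3})$, while basis pursuit succeeds at sparsity $\Omega(m)$ once half of the ones are deleted.

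Several ideas in the proofs are borrowed. Random rounding is a form of Maurey's empirical method, used for sparse recovery by Oliveira [10] and by Lecué and Mendelson [11]. Describing a set by a small sample is the principle behind graph containers [12]. Bilu and Linial [13] found good signings by applying the local lemma to connected supports. The step that removes the logarithm here is to round each coordinate with its own step size, and to count the resulting lattice points using the girth.

## II. Notations and Preliminaries

Throughout, $H$ is a binary $m\times n$ matrix with $n\ge2$ and uniform column weight $\gamma\ge2$. Its Tanner graph joins row $f$ to column $j$ when $H_{fj}=1$, and adjacency always refers to this graph. For a set $U$ of nodes, $\deg_U(v)$ is the number of neighbours of $v$ in $U$. For a vector $w$, let $w_K$ be its restriction to $K$, and let $w_1^*\ge w_2^*\ge\cdots$ be the magnitudes of its entries. We write $\bar K=[n]\setminus K$.

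Logarithms without a base are natural. The letter $c_0$ denotes a sufficiently small positive absolute constant, and $C$ denotes absolute constants that do not depend on $c_0$.

**Definition 1.** A *signing* of $H$ replaces each one by $+1$ or $-1$. For even $\gamma$, a *halving* of $H$ replaces exactly $\gamma/2$ ones in each column by zeros. A *randomization* of $H$ is either a uniformly random signing or a uniformly random halving. All statements about randomizations hold in both models.

A randomization $B$ has independent columns and satisfies $|B_{fj}|\le H_{fj}$.

**Definition 2.** A matrix $B$ has the *robust nullspace property* $NSP(k,\nu)$ if

$$\|w_K\|_1\le\tfrac14\|w\|_1+\nu\|Bw\|_2\qquad\text{for all }w\in\mathbb R^n,\ |K|\le k. \tag{3}$$

We use two classical results.

**Proposition 1** (Erdős [14]). Let $|b_1|,\dots,|b_h|\ge a>0$, and let $\xi_1,\dots,\xi_h$ be independent and uniform on $\{0,1\}$. Then $\sum_u b_u\xi_u$ lies in a given half-open interval of length $a$ with probability at most $2^{-h}\binom h{\lfloor h/2\rfloor}\le\min(1/2,h^{-1/2})$.

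**Proposition 2** (Lovász local lemma [15]). Let $\{E_z\}$ be finitely many events, each determined by a subset of a family of independent random variables. Write $z'\sim z$ if $z'\ne z$ and their subsets meet. If there are $p_z\in[0,1)$ with $\Pr(E_z)\le p_z\prod_{z'\sim z}(1-p_{z'})$ for all $z$, then with positive probability no $E_z$ occurs.

## III. Main Results

We first recall the standard reason why (3) suffices (cf. [16, Ch. 4]).

**Lemma 1.** Let $B$ have $NSP(k,\nu)$, and let $\|Bx-y\|_2\le\varepsilon$. For $|K|\le k$, every solution $\hat x$ of (1) with matrix $B$ satisfies

$$\|x-\hat x\|_1\le4\|x_{\bar K}\|_1+8\nu\varepsilon. \tag{4}$$

When $\varepsilon=0$, condition (3) is needed only for null vectors of $B$.

*Proof.* Put $w=x-\hat x$. From $\|\hat x\|_1\le\|x\|_1$ we get $\|w\|_1\le2\|w_K\|_1+2\|x_{\bar K}\|_1$. Now apply (3) and $\|Bw\|_2\le2\varepsilon$. ∎

The next two lemmas contain everything that we need about the graph. The first is a form of the Moore bound.

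**Lemma 2.** Let $H$ have girth at least $2r+2$. Suppose that nonempty sets $T$ of columns and $R$ of rows are joined by $E$ edges, and that $\alpha=E/(4|T|)$ and $\beta=E/(4|R|)$ are at least 1. Then

$$|R|\ge\alpha^{\lceil r/2\rceil}\beta^{\lfloor r/2\rfloor},\qquad |T|\ge\alpha^{\lfloor r/2\rfloor}\beta^{\lceil r/2\rceil}.$$

*Proof.* In the subgraph on $T\cup R$, repeatedly remove columns of degree less than $2\alpha$ and rows of degree less than $2\beta$. Fewer than $E$ edges are lost, so a nonempty subgraph remains. In it, a non-backtracking walk has at least $2\alpha-1\ge\alpha$ continuations at a column, and at least $\beta$ at a row. By the girth, such walks of length $r$ from a fixed node have distinct endpoints. Starting once from a column and once from a row gives the two bounds. ∎

We treat two cases together:

- **Case A.** Distinct columns have inner product at most $\lambda$, where $1\le\lambda\le\gamma$. Put $D(s)=1+2\lambda s/\gamma$.
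- **Case B.** The girth is at least $2r+2$, where $r\ge2$. Put $D(s)=4s^{1/r}$.

For integers $1\le s\le n$ and $i\ge1$, define

$$d=\frac{D(s)}{2^i},\qquad L=\frac\gamma d,\qquad N=\frac{Ls}{8i^2}.$$

Call $(s,i)$ a *scale* if $D(s)<\gamma/2$ and $1/2\le d<s$. Since $2^i/i^2\ge8/9$ and $D(s)\le4s$, every scale satisfies

$$2^i\le\min(\gamma,L),\qquad Nd=\frac{\gamma s}{8i^2},\qquad N\ge\frac{\gamma s}{9D(s)}\ge\frac\gamma{36}. \tag{5}$$

In particular, there are at most $n\gamma$ scales.

**Lemma 3.** Let $S$ be a set of $s\ge1$ columns with $D(s)<\gamma/2$. Then there is a scale $(s,i)$ for which at least $N$ rows $f$ have $\deg_S(f)>d$.

*Proof.* Let $E$ count the edges from $S$ to rows with $\deg_S(f)>D(s)$. We claim that $E\le\gamma s/2$. In Case A this follows from

$$E\,(D(s)-1)\le\sum_f\deg_S(f)(\deg_S(f)-1)\le\lambda s^2.$$

In Case B, suppose that $E>\gamma s/2$. Then Lemma 2 applies to $S$ and these rows with $\alpha>\gamma/8>s^{1/r}$ and $\beta>s^{1/r}$, which gives $s>s$.

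Thus at least $\gamma s/2$ edges from $S$ go to rows with $\deg_S(f)\le D(s)$. Since $\sum_{i\ge1}1/(4i^2)<1/2$, there is an $i$ for which the rows with $d<\deg_S(f)\le2d$ receive at least $\gamma s/(4i^2)$ edges. There are at least $N$ such rows, and their existence forces $1/2\le d<s$. ∎

The randomness of $B$ enters only through the following estimate.

**Lemma 4.** Fix $z\in\mathbb R^n$, a set $R$ of rows, and real numbers $a,d',N'>0$. Suppose that at least $N'$ rows of $R$ each have more than $d'$ neighbours $j$ with $|z_j|\ge a$. Then a randomization $B$ satisfies

$$\Pr\left(\|(Bz)_R\|_2^2\le2^{-10}N'd'a^2\right)\le e^{-N'/16}.$$

*Proof.* Let $Q$ be the set of those rows. A random halving can be generated by pairing the ones in each column uniformly at random, and keeping one member of each pair according to a fair bit. Condition on the pairings. The pairs in columns with $|z_j|\ge a$ form a loopless multigraph on the rows. In a maximum cut of this multigraph, at least half of the edges at each row cross the cut. One side contains a set $Q'\subseteq Q$ with $|Q'|\ge N'/2$.

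Condition also on all bits except those of the crossing edges that meet $Q'$. Each remaining bit affects exactly one row of $Q'$. Hence the variables $(Bz)_f$, $f\in Q'$, are independent. Each is a constant plus a sum as in Proposition 1, with $h>d'/2$ terms. For a random signing, the same holds with $Q'=Q$ after conditioning on the columns with $|z_j|<a$.

Let $\kappa=\max(1,\lfloor\sqrt h/2\rfloor)\ge\sqrt h/4$. By Proposition 1, $(Bz)_f$ lies in $[-\kappa a/2,\kappa a/2)$ with probability at most $1/2$. So $(Bz)_f^2>d'a^2/128$ with probability at least $1/2$. By Hoeffding's inequality, this happens for more than $|Q'|/4\ge N'/8$ rows, except with probability at most $e^{-|Q'|/8}\le e^{-N'/16}$. ∎

To make this estimate uniform in $z$, we round to a lattice. Given a set $R$ of rows, put

$$\tau_j=\gamma/\deg_R(j)\ge1$$

for each column $j$ adjacent to $R$. Let $\Lambda(R)$ consist of the vectors $z$ with $z_j\in\tau_j\mathbb Z$ for these columns and $z_j=0$ for all others. Note that $\Lambda([m])=\mathbb Z^n$.

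**Lemma 5.** Let $B$ be a signing or halving of $H$, and let $t>0$. Suppose that $\|w\|_1\le t$ and $\|Bw\|_2^2\le\gamma t$. For every $R$ there is $z\in\Lambda(R)$ such that $|z_j-w_j|<\tau_j$ for all $j$ adjacent to $R$, and

$$\|z\|_1\le3t,\qquad\|(Bz)_R\|_2^2\le6\gamma t. \tag{6}$$

*Proof.* For each $j$ adjacent to $R$, independently round $w_j$ up or down to a multiple $z_j$ of $\tau_j$, with $\mathbb Ez_j=w_j$. Then $\mathbb E|z_j|=|w_j|$ and $\operatorname{Var}z_j\le\tau_j\min(|w_j|,\tau_j)$. Hence $\mathbb E\|z\|_1\le t$, and

$$\mathbb E\|(Bz)_R\|_2^2\le\|Bw\|_2^2+\sum_j\tau_j|w_j|\deg_R(j)\le2\gamma t.$$

By Markov's inequality, each bound in (6) fails with probability at most $1/3$. ∎

The first two theorems assume

$$\log n\le c_0\gamma/\log^2\gamma. \tag{7}$$

This allows $n$ to be nearly exponential in $\gamma$. Since $n\ge2$, it also forces $\gamma$ to be large. We begin with the result that covers girth 4.

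**Theorem 1.** Suppose that (7) holds and that distinct columns of $H$ have inner product at most $\lambda$, where $1\le\lambda\le\gamma$. With probability at least $1-e^{-\gamma/5000}$, a randomization $B$ of $H$ has $NSP(k,C\sqrt{k/\gamma}\log\gamma)$ for all

$$k\le\frac{c_0\gamma^2}{\lambda\log n}.$$

*Proof.* Use Case A. For each scale with $L\ge\log n$, put

$$t=\frac N{288\log n},\qquad a=2^8i\sqrt{t/s}.$$

Then $a\ge1$, and $2^{-10}Nda^2=8\gamma t$ by (5).

Call the scale *bad* if some $z\in\mathbb Z^n$ satisfies (6) with $R=[m]$, while at least $N$ rows each have more than $d$ neighbours with $|z_j|\ge a$. At most $(2n+1)^{3t}\le n^{9t}=e^{N/32}$ integer vectors have $\|z\|_1\le3t$. By Lemma 4 and (5), the scale is bad with probability at most $e^{-N/32}\le e^{-\gamma/1152}$. There are at most $n\gamma$ scales, so by (7), none is bad with the stated probability. Fix such a $B$.

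We claim that for all $w\ne0$ and all $s$,

$$w_s^*\le\frac Cs\sqrt{\frac{D(s)\log n}\gamma}\,\|w\|_1+\frac{C\log\gamma}{\sqrt{\gamma s}}\|Bw\|_2. \tag{8}$$

If $\gamma/D(s)\le\max(2,\log n)$, this follows from $w_s^*\le\|w\|_1/s$. Otherwise, apply Lemma 3 to the positions $S$ of the $s$ largest magnitudes in $w$. The resulting scale has $L\ge\log n$. Rescale $w$ so that

$$\max\left(\|w\|_1/t,\ \|Bw\|_2/\sqrt{\gamma t}\right)=1. \tag{9}$$

If $w_s^*\ge2a$, the vector given by Lemma 5 with $R=[m]$ has $|z_j|\ge a$ on $S$, and the scale is bad. Thus $w_s^*<2a$. Undoing the rescaling gives

$$w_s^*\le\frac{2a}t\|w\|_1+\frac{2a}{\sqrt{\gamma t}}\|Bw\|_2. \tag{10}$$

Here $a/t=Ci^22^{-i/2}s^{-1}\sqrt{D(s)\log n/\gamma}$ and $a/\sqrt{\gamma t}=2^8i/\sqrt{\gamma s}$. Since $i\le\log_2\gamma$, this proves (8).

Now sum (8) over $s\le k$, noting that $k\le\gamma^2$. The coefficient of $\|w\|_1$ is at most

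$$C(1+\log k)\sqrt{\frac{\log n}\gamma}+\frac{C\sqrt{\lambda k\log n}}\gamma\le C\sqrt{c_0}\le\frac14,$$

and that of $\|Bw\|_2$ is at most $C\sqrt{k/\gamma}\log\gamma$. ∎

**Example 1.** The graphs of the polynomials of degree at most 2 over $\mathbb F_q$ give DeVore's matrix [17], with $m=q^2$, $n=q^3$, $\gamma=q$ and $\lambda=2$. Theorem 1 raises its guarantee from $k<q/2$ to order $q^2/\log q$. For any matrix, reconstruction of all $2s$-sparse signals by basis pursuit requires $m\ge s\log(n/(4s))/\log9$ [16, Th. 10.11]. The logarithmic loss in Theorem 1 is therefore necessary already for $\lambda=2$.

When there are no 4-cycles, the loss disappears. This is our main result.

**Theorem 2.** Suppose that (7) holds and that $H$ has girth at least $2r+2$, where $r\ge2$. With probability at least $1-e^{-\gamma/5000}$, a randomization $B$ of $H$ satisfies

$$w_s^*\le\frac Cs\left(\frac{s^{1/r}}\gamma\right)^{1/3}\|w\|_1+\frac{C\log\gamma}{\sqrt{\gamma s}}\|Bw\|_2 \tag{11}$$

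for all $w\in\mathbb R^n$ and $s\in[n]$. Consequently, $B$ has $NSP(k,C\sqrt{k/\gamma}\log\gamma)$ for all

$$k\le(c_0\gamma/r^3)^r.$$

*Proof.* Use Case B, and let $L_*\ge32$ be a large absolute constant. For each scale with $L\ge L_*$, put

$$t=sL^{2/3},\qquad a=2^{10}iL^{1/3}.$$

Let $\mathcal R$ be the family of neighbourhoods of lists of $\lceil s/d\rceil$ columns, with repetitions allowed. Since $\lceil s/d\rceil\le2s/d$, every $R\in\mathcal R$ has $|R|\le2Ls$. By (5) and (7),

$$\log|\mathcal R|\le\frac{2s\log n}d=\frac{16i^2N\log n}\gamma\le\frac N{256}. \tag{12}$$

*Step 1: Few columns have many neighbours in $R$.* Fix $R\in\mathcal R$. For $u\ge1$, let

$$T_u=\{j:\deg_R(j)\ge\max(4,\gamma/u)\}.$$

Suppose that $|T_u|>|R|$. Then Lemma 2 applies with $\alpha\ge\max(1,\gamma/(4u))$ and $\beta=\alpha|T_u|/|R|$. As $\lfloor r/2\rfloor\ge r/3$, it gives $|R|\ge\alpha^r(|T_u|/|R|)^{r/3}$. Using $|R|\le2Ls$, $r\ge2$ and $4s^{1/r}<\gamma$, we obtain

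$$\frac{|T_u|}{|R|}\le\left(\frac{4u|R|^{1/r}}\gamma\right)^3\le u^3(2L)^{3/2}.$$

The final bound also holds if $|T_u|\le|R|$. In either case,

$$|T_u|\le(2L)^{5/2}su^3\le sL^3u^3. \tag{13}$$

*Step 2: The lattice $\Lambda(R)$ has few short vectors.* In this step, $j$ ranges over the columns adjacent to $R$. A column with $\deg_R(j)<4$ has $\tau_j>\gamma/4$. Any other column with $u\le\tau_j<u+1$ belongs to $T_{u+1}$. By (13), $n\le e^\gamma$ and $(u+1)^3\le8^u$,

$$\sum_jL^{-4\tau_j}\le nL^{-\gamma}+sL^3\sum_{u\ge1}(8/L^4)^u\le2s.$$

The number of $z\in\Lambda(R)$ with $\|z\|_1\le3t$ is therefore at most

$$L^{12t}\sum_{z\in\Lambda(R)}L^{-4\|z\|_1}\le L^{12t}\prod_j(1+4L^{-4\tau_j})\le L^{12t}e^{8s}\le L^{20t}\le e^{N/256}. \tag{14}$$

The last inequality holds for large $L_*$, because $t=sL^{2/3}$ while $N\ge sL/(8\log_2^2L)$.

*Step 3: The union bound.* Call the scale *bad* if there are $R\in\mathcal R$ and $z\in\Lambda(R)$ satisfying (6), such that at least $N/4$ rows of $R$ each have more than $d/2$ neighbours with $|z_j|\ge a$. By (5),

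$$2^{-10}(N/4)(d/2)a^2=16\gamma t>6\gamma t.$$

So by Lemma 4, a fixed pair $(R,z)$ makes the scale bad with probability at most $e^{-N/64}$. By (12) and (14), the scale is bad with probability at most $e^{-N/128}\le e^{-\gamma/4608}$. Summing over at most $n\gamma$ scales and using (7), none is bad with the stated probability. Fix such a $B$.

*Step 4: Arbitrary vectors.* Let $w\ne0$. If $\gamma/D(s)\le L_*$, then (11) follows from $w_s^*\le\|w\|_1/s$. Otherwise, let $S$ be the positions of the $s$ largest magnitudes in $w$. Lemma 3 gives a scale with $L\ge L_*$ and a set $Q$ of at least $N$ rows with $\deg_S(f)>d$.

Sample $\lceil s/d\rceil$ columns independently and uniformly from $S$. Their neighbourhood misses a given row of $Q$ with probability at most $(1-d/s)^{s/d}<1/2$. Hence some $R\in\mathcal R$ has $|R\cap Q|\ge N/2$.

Rescale $w$ as in (9), and suppose that $w_s^*\ge2a$. Take $z\in\Lambda(R)$ from Lemma 5. If $j\in S$ is adjacent to $R$ and $|z_j|<a$, then $\tau_j>a$, so $\deg_R(j)<\gamma/a$. Such columns send at most $\gamma s/a$ edges to $R$. The number of rows receiving at least $d/2$ of these edges is at most

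$$\frac{2\gamma s}{ad}=\frac{2Ls}a\le\frac N4,$$

since $a\ge2^{10}i2^{i/3}\ge64i^2$. Thus at least $N/4$ rows of $R\cap Q$ keep more than $d/2$ neighbours with $|z_j|\ge a$. The scale is then bad, a contradiction.

So $w_s^*<2a$, and (10) holds with the present $a$ and $t$. This gives (11), because

$$\frac at=\frac{2^{10}i2^{-i/3}}s\left(\frac{4s^{1/r}}\gamma\right)^{1/3},\qquad\frac a{\sqrt{\gamma t}}=\frac{2^{10}i}{\sqrt{\gamma s}}.$$

Finally, sum (11) over $s\le k$. Since $\sum_{s\le k}s^{1/(3r)-1}\le3rk^{1/(3r)}$, the coefficient of $\|w\|_1$ is at most $3Cr(k^{1/r}/\gamma)^{1/3}\le3Cc_0^{1/3}\le1/4$. The noise term is summed as in Theorem 1. ∎

**Remark 1.** For fixed girth, Theorem 2 and Lemma 1 replace the order $\gamma^{\lfloor r/2\rfloor}$ of [1], [3] by $\gamma^r$. For $g=6,8,10,12$, the exponents $1,1,2,2$ become $2,3,4,5$. Compared with what [4] gives, the sparsity is larger by a factor of order $\gamma$, the signals may have arbitrary signs, and the matrix may remain binary.

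The next examples show that the gain is real, and that the order $\gamma^r$ is best possible for $g=6,8,12$.

**Example 2.** Let $r\in\{2,3\}$, let $\gamma$ be a power of two, and put $q=2\gamma$. Choose an additive subgroup $X\subset\mathbb F_q$ of order $\gamma$, and write $v(\omega)=(\omega,\dots,\omega^{r-1})$. Index the rows by $(\omega,\eta)\in X\times\mathbb F_q^{r-1}$ and the columns by $(p,b)\in\mathbb F_q\times\mathbb F_q^{r-1}$. Put a one where $\eta=b+p\,v(\omega)$. This is a subgraph of a Wenger graph [18], with column weight $\gamma$, $m=2^{r-1}\gamma^r$ and $n=2m$.

Suppose that a cycle passes through $u\le r$ columns $(p_l,b_l)$ and rows $(\omega_l,\eta_l)$. Summing the incidence relations gives $\sum_l(p_l-p_{l+1})(1,v(\omega_l))=0$. As $u\le3$, any two of these rows share a column, so the $\omega_l$ are distinct. By the Vandermonde determinant all $p_l$ agree, and then all the columns agree. Hence the girth is at least $2r+2$.

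In characteristic two, $V=v(X)$ is an additive group of order $\gamma$. The columns $(0,b)$ with $b\in V$ sum to the indicator of $X\times V$, and so do the columns $(1,b)$ with $b\in V$. Thus every decoder for $H$ fails at sparsity $\gamma=\Theta(m^{1/r})$, and (2) is exact.

For large $\gamma$, Theorem 2 shows that almost every halving or signing of $H$ reconstructs all signals of sparsity $\Omega(m)$. No $m\times2m$ matrix allows sparsity greater than $m$, so the order is optimal.

**Example 3.** Let $q$ be a power of two with $\gamma\le q<2\gamma$. The incidence matrix of a generalized hexagon of order $q$ has girth 12, column weight $q+1$, and $(q^6-1)/(q-1)$ rows and columns [19]. Remove one row and trim every column to weight $\gamma$. The result has girth at least 12 and $m<n<64\gamma^5$. Whatever its entries are changed to, it has a nonzero null vector, so the sparsity cannot exceed $O(\gamma^5)$.

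**Remark 2.** The usual sufficient conditions do not explain Example 2. A signing has the same Tanner graph as $H$, so any condition on the graph alone stops at $k<\gamma$. In a halving, $k$ columns contain $k\gamma/2$ ones in $m$ rows. Thus lossless expansion stops at $k=O(m/\gamma)$. So does the restricted isometry property, since $\|B\mathbf 1_K\|_2^2\ge(k\gamma/2)^2/m$ for $|K|=k$.

**Remark 3.** Some bound on $n$ is needed in Theorem 2. In either model, the $2\gamma$-sparse null vector of Example 2 survives with probability at least $2^{-2\gamma^2}$. For a halving, it suffices that each of its columns keeps exactly the ones with $\omega$ in a fixed half of $X$. In a block diagonal matrix with $2^{3\gamma^2}$ copies of that example, one such vector survives with high probability.

LDPC matrices with constant weights and growing length violate (7). The last theorem shows that good choices still exist for them. Its constant does not depend on the girth.

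**Theorem 3.** Let $H$ have girth at least $2r+2\ge6$ and row weights at most $\rho$, where $\rho\ge2$. Put $\ell=\log(\gamma\rho)$, and let $k$ be an integer with

$$1\le k\le(c_0\gamma/\ell^5)^r.$$

Then $H$ has a signing $B$ such that $\|w_K\|_1\le\frac14\|w\|_1$ whenever $Bw=0$ and $|K|\le k$. For even $\gamma$, it also has such a halving. In particular, (4) holds with $\varepsilon=0$.

*Proof.* Put $M=2^{30}\ell^4$ and $a=2^{23}\ell^3$, and define

$$\phi(z)=\sum_j\log_2(1+|z_j|),\qquad s(z)=\min\bigl(k,\ |\{j:|z_j|\ge a\}|\bigr).$$

For integer $z$ we have $|\operatorname{supp}z|\le\phi(z)$.

*Step 1: Integer vectors.* We find $B$ such that

$$Ms(z)\le\phi(z)+\|Bz\|_2^2/\gamma\qquad\text{for all }z\in\mathbb Z^n. \tag{15}$$

Join two columns if they share a row of $H$. The right side of (15) is additive over the connected components of $\operatorname{supp}z$, and the left side is subadditive. So it suffices to consider the finitely many nonzero $z$ with connected support and $\phi(z)\le Ms(z)$. For these, we must avoid the events

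$$E_z=\{\|Bz\|_2^2\le\gamma Ms(z)\}.$$

Fix such a $z$ and write $s=s(z)$. In Case B we have $\gamma/D(s)\ge\ell^5/(4c_0)>2$. Apply Lemma 3 to $s$ positions with $|z_j|\ge a$. By (5), $i\le2\ell$, and hence

$$2^{-10}Nda^2\ge2\gamma Ms,\qquad N\ge\frac{\ell^5s}{36c_0}\ge80\ell Ms.$$

Lemma 4 now gives $\Pr(E_z)\le\theta^{\phi(z)}$, where $\theta=(\gamma\rho)^{-5}$.

Put $p_z=(e\theta)^{\phi(z)}$. The graph on the columns has maximum degree less than $\gamma\rho$, so a fixed column lies in at most $(e\gamma\rho)^u$ connected sets of size $u$. Also,

$$\sum_{b\in\mathbb Z\setminus\{0\}}(e\theta)^{\log_2(1+|b|)}\le2\sum_{h\ge1}(2e\theta)^h\le8e\theta.$$

Since $\gamma\rho\ge4$, every column $j$ satisfies

$$\sum_{z:\,z_j\ne0}p_z\le\sum_{u\ge1}(8e^2\gamma\rho\,\theta)^u\le\frac12.$$

The event $E_z$ depends only on the columns in $\operatorname{supp}z$. Therefore

$$p_z\prod_{z'\sim z}(1-p_{z'})\ge p_z2^{-|\operatorname{supp}z|}\ge\theta^{\phi(z)}.$$

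By Proposition 2, some $B$ satisfies (15).

*Step 2: Null vectors.* Let $Bw=0$. Obtain $w'$ from $w$ by setting to zero all entries of magnitude less than $1/\rho$. Then $\|Bw'\|_\infty=\|B(w-w')\|_\infty\le1$. Round $w'$ to a random integer vector $z$ as in the proof of Lemma 5. Since $Bz$ is supported on at most $\gamma\phi(z)$ rows,

$$\|Bz\|_2^2\le2\|B(z-w')\|_2^2+2\gamma\phi(z).$$

By concavity, $\mathbb E\phi(z)\le\phi(w')$. Moreover,

$$\mathbb E\|B(z-w')\|_2^2\le\gamma\sum_j\min(|w_j'|,1)\le\gamma\phi(w').$$

If $|w_j|\ge2a$, then always $|z_j|\ge a$. Taking expectations in (15) therefore gives, for $|K|\le k$,

$$M\,|\{j\in K:|w_j|\ge2a\}|\le5\sum_{j:\,|w_j|\ge1/\rho}\log_2(1+|w_j|).$$

Apply this to $w/\sigma$ and integrate over $0<\sigma<\infty$. We obtain

$$\frac M{2a}\|w_K\|_1\le5\|w\|_1\int_0^\rho\log_2(1+1/u)\,du\le15\ell\|w\|_1,$$

because the integral is at most $(1+\log(1+\rho))/\log2\le3\ell$. Since $30a\ell/M=30/128<1/4$, the theorem follows. ∎

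**Remark 4.** Let $\gamma$ be a large constant, let $\rho$ be polynomial in $\gamma$, and let the girth grow. Then (2) grows like $(\gamma-1)^{g/4}$, whereas Theorem 3 gives $(\gamma^{1-o(1)})^{g/2-1}$, with $o(1)\to0$ as $\gamma\to\infty$. The exponential rate in $g$ is asymptotically doubled.

## IV. Conclusion

A Tanner graph of girth $g$ supports much better measurement matrices than its own incidence matrix need be. Under (7), almost every halving or signing reconstructs all signals of sparsity $\Omega_g(\gamma^{g/2-1})$ by basis pursuit. This is at least the square of the order guaranteed for the original matrix, and it is optimal for $g=6,8,12$.

The constants in the proofs are very large, so the results concern the growth in $\gamma$ and $g$ rather than small column weights. The signs and deletions are not explicit, and the deterministic square-root question raised in [1] is not addressed. It would be interesting to find good deletions efficiently, and to decide whether the logarithms in Theorem 3 can be removed.
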